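# The Optimal Competitive Ratio of Online Bipartite Fractional Matching with Noisy Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-augmented matching algorithms are usually judged at two extremes, with perfect advice and with arbitrary advice. We determine the value of advice that is right only some of the time. Each online vertex arrives with a ranking of its neighbors, which places its optimal partner among the first $j$ with probability at least $p_1+\dots+p_j$. Everything else is adversarial. For every such accuracy profile, we give an exact formula for the optimal competitive ratio of unweighted online fractional matching, and a deterministic algorithm that attains it. The classical ratio $1-1/e$ and the bounded-degree ratio $1-(1-1/d)^d$ are special cases. The gain over $1-1/e$ is $\Theta(\sum_j p_j^2)$, with or without vertex weights. In particular, advice of any positive accuracy helps, and we prove this for integral unweighted matching as well. In contrast, when an adversary chooses where the errors fall, advice is worthless exactly when its accuracy is at most $1/e$.

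## 1 Introduction

In online bipartite matching, one side of a graph is known in advance. The other side arrives vertex by vertex, and each arrival must be matched on the spot. The best possible competitive ratio is $1-1/e$. It is attained by Ranking for integral matching [KVV90] and by Balance, or waterfilling, for fractional matching [KP00, BJN07].

To get past this barrier, a line of work lets a predictor suggest a match for each arrival [MNS12, JM22, SE23, CJS25, LMP26]. These papers trade *robustness*, the ratio under arbitrary advice, against *consistency*, the fraction of the advice's own value that is retained. Neither measure promises more than $1-1/e$ once following the advice is itself worse than $1-1/e$. Yet a predictor that finds the right partner among thousands of neighbors a quarter of the time knows a great deal.

Choo, Jin and Shin [CJS25] explored the intermediate regime experimentally. As they added noise to the advice, all their algorithms crossed Balance at roughly the same noise level, and they asked for a theory of this critical level. Behind that observation lies a more basic question: *What is the best competitive ratio achievable with a predictor of a given accuracy, and when does a predictor stop being useful?*

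### 1.1 Our contributions

We measure a predictor by its top-$j$ accuracies. An *accuracy profile* is a vector $p$ with $p_1\ge\dots\ge p_k>0$ and $\eta:=1-\sum_jp_j\ge0$; we allow $k=0$. Advice is *$p$-accurate* if, at each arrival and given the past, it ranks the optimal partner among the first $j$ neighbors with probability at least $p_1+\dots+p_j$. The case $k=1$ is a single suggestion that is adversarially corrupted with probability $\eta$.

Let $K_1,\dots,K_k$ be independent Poisson processes of rate one, and define
$$
Z_s:=e^{-\eta s}\prod_{j=1}^k(1-p_j)^{K_j(s)},\qquad
D(q):=\mathbb E\int_0^\infty (Z_s-q)_+\,ds .
$$

**Theorem 1.** *For every accuracy profile $p$, the optimal competitive ratio of unweighted online bipartite fractional matching with $p$-accurate advice is*
$$
\rho(p):=\min_{0\le q\le1}\ \{q+D(q)\}.
$$
*A deterministic algorithm attains it. No randomized algorithm does better, even if the graph is fixed in advance and the positions of the optimal partners in the rankings are independent.*

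The empty profile gives $1-1/e$. The uniform profile on $d$ positions gives $1-(1-1/d)^d$, the ratio of [BJN07] for online degree at most $d$. Table 1 shows the case of a single suggestion.

| Accuracy $p$ of a single suggestion | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Optimal ratio (Theorem 1) | 0.632 | 0.645 | 0.689 | 0.800 | 1 |
| Greedy advice-following (Section 3.2) | 0.500 | 0.571 | 0.667 | 0.800 | 1 |
| Optimal ratio, adversarially placed errors (Theorem 4) | 0.632 | 0.632 | 0.653 | 0.784 | 1 |

*Table 1: Guarantees with one suggestion per arrival.*

Our algorithm keeps the two phases of PushAndWaterfill [CJS25], which pushes the advised vertex to a fixed level and then waterfills. We replace the fixed level by one target for each position of the ranking, all governed by a single price. The price is set *before* reading the advice, so that one unit of flow suffices even for the most expensive ranking. In the matching hard instance, a wrongly recommended vertex is more heavily demanded later, by just enough to cancel the benefit of the recommendation.

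Write $S:=\sum_jp_j^2$. This quantity determines the order of the gain, also with vertex weights.

**Theorem 2.** *With $p$-accurate advice, the optimal ratios of unweighted and of vertex-weighted fractional matching both lie between $1-1/e+S/50$ and $(1-1/e)(1+S)$.*

For a single suggestion, an integral algorithm attains the optimal order of gain.

**Theorem 3.** *With $p$-accurate advice and $k\ge1$, there is a randomized algorithm for unweighted integral matching with ratio $1-1/e+p_1^2/1250$.*

So in this model, no noise level short of complete corruption makes the advice useless. A critical level does appear if the adversary decides which suggestions are wrong.

**Theorem 4.** *Suppose the advice is an integral matching, revealed online, that shares at least a $p$-fraction of the weight of a maximum-weight matching. With or without vertex weights, the optimal fractional ratio is $1+p\ln p$ for $p\ge1/e$, and $1-1/e$ for $p\le1/e$.*

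The algorithmic half of Theorem 4 is in essence the tradeoff of Lindermayr, Megow and Paul [LMP26], read edge by edge. Our addition is that it is optimal for this measure of error.

### 1.2 Related work

**Learning-augmented online matching.** Mahdian, Nazerzadeh and Saberi [MNS12] introduced recommended assignments for AdWords, and Spaeh and Ene [SE23] extended them to Display Ads. Jin and Ma [JM22] found the exact robustness-consistency tradeoff for two stages. For fully sequential arrivals, the best tradeoffs we know of are those of [CJS25] without weights and [LMP26] with weights. Kumar et al. [KPSSV19] study a semi-online model in which part of the graph is known in advance.

**Randomly corrupted predictions.** Predictions that are correct with a small probability were studied by Gupta et al. [GPSS22]. Closest to us is the work of Dallot et al. [DEGPS26], in which each suggestion is adversarially corrupted with a fixed probability. They analyze a variant of Ranking that tosses a coin to decide whether to obey. To our knowledge, the optimal ratio for matching with a single randomly corrupted suggestion was not known at any noise level strictly between zero and one.

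**Online matching.** Our analyses use the primal-dual method of [BJN07, DJK13]. The bounded-degree ratio of [BJN07] was shown tight in [ACR17]. At degree two, the best integral ratio is about $0.718<3/4$ [BCH25], so the formula of Theorem 1 cannot hold for integral algorithms in general.

**Paper outline.** Section 2 sets up the model. Section 3 gives the algorithm of Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5 completes Theorem 1 with the upper bound. Section 6 proves Theorem 4.

## 2 Preliminaries

**Online bipartite matching.** The graph has offline vertices $U$ with weights $w_u>0$ and online vertices $V$. It is unweighted if all weights are one. When $v\in V$ arrives, the algorithm sees its neighborhood $N(v)$ and irrevocably distributes at most one unit of flow over it. The *level* $X_u$ is the total flow received by $u$ and may not exceed one. The value is $\mathsf{ALG}=\sum_uw_uX_u$. We fix a maximum-weight matching $M$ of weight $\mathsf{OPT}$, unknown to the algorithm, and write $M(v)$ for the partner of $v$. An algorithm has ratio $r$ if $\mathbb E[\mathsf{ALG}]\ge r\cdot\mathsf{OPT}$ on every instance.

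**Advice.** Each $v$ arrives with a random ordering of $N(v)$, independent of the algorithm's coins.

**Definition 5.** The advice is *$p$-accurate* if, for every $v$ matched by $M$ and every $j\le k$,
$$
\Pr[\,M(v)\text{ is among the first }j\text{ neighbors}\mid\text{earlier rankings}\,]\ \ge\ P_j:=p_1+\dots+p_j .
$$

Nothing else is assumed about the rankings. The algorithm knows $p$. We set $p_j:=0$ for $j>k$.

Sorting the $p_j$ loses no generality. If the prescribed $P_j$ are not concave in $j$, replace them by their least concave majorant, with $P_0=0$. Advice meeting the majorant meets the original bounds. Conversely, the algorithm obtains the majorant by shuffling the positions between consecutive points of contact. For example, an unordered list of $d$ candidates that contains the partner with probability $P$ corresponds to $p_1=\dots=p_d=P/d$.

If $p_1=1$, then $\rho(p)=1$, and filling the first-ranked neighbor is optimal. In the proof of Theorem 1 we therefore assume $p_1<1$.

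**The function $D$.** For $q>0$, define
$$
L(q):=\mathbb E\int_0^\infty\mathbf 1[Z_s>q]\,ds,\qquad \ell(q):=1-L(q),\qquad q_j:=\frac q{1-p_j}.
$$
Since $\mathbb E Z_s=e^{-s}$, we have $D(0)=1$ and $L(q)\le1/q$. The function $D$ is continuous and convex, its right derivative is $-L$, and it vanishes on $[1,\infty)$.

The function $\ell$ is nondecreasing and right-continuous. It equals $1$ on $[1,\infty)$, and it tends to $-\infty$ as $q\to0$ because $Z_s>0$. If $\eta>0$, then $Z$ is strictly decreasing, so $\ell$ is continuous.

**Lemma 6.** *For $0<q\le1$,*
$$
(k+\eta)D(q)+\eta qL(q)=1-q+\sum_{j=1}^k(1-p_j)D(q_j).\tag{1}
$$

*Proof.* The Poisson processes have independent stationary increments, so
$$
D(q)=\varepsilon(1-q)+\mathbb E[Z_\varepsilon D(q/Z_\varepsilon)]+o(\varepsilon).
$$
With probability $1-k\varepsilon+o(\varepsilon)$, no process jumps by time $\varepsilon$. Then
$$
Z_\varepsilon D(q/Z_\varepsilon)=e^{-\eta\varepsilon}D(qe^{\eta\varepsilon})=D(q)-\eta\varepsilon\big(D(q)+qL(q)\big)+o(\varepsilon).
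$$
With probability $\varepsilon+o(\varepsilon)$, the only jump is one of $K_j$, and the same quantity is $(1-p_j)D(q_j)+o(1)$. The remaining events contribute $o(\varepsilon)$ because $D\le1$. Comparing the terms of order $\varepsilon$ gives (1). ∎

## 3 Unweighted matching with noisy advice

**Algorithm description.** Let $v$ arrive with $d$ neighbors, whose levels in increasing order are $y_1\le\dots\le y_d$. If $\sum_j(1-y_j)\le1$, fill them all. Otherwise, compute the smallest *price* $q\in(0,1]$ with
$$
\sum_{j=1}^d(\ell(q_j)-y_j)_+\ge1 .
$$
It exists because the sum is nondecreasing and right-continuous, vanishes near $0$, and exceeds one at $q=1$. Choose $t\in[0,1]$ so that the *targets* $h_j:=(1-t)\,\ell(q_j-)+t\,\ell(q_j)$, defined for all $j\ge1$, satisfy
$$
\sum_{j=1}^d(h_j-y_j)_+=1.\tag{2}
$$
When $\eta>0$, this is simply $h_j=\ell(q_j)$. In all cases $1\ge h_1\ge\dots\ge h_{k+1}=h_{k+2}=\cdots$. Now read the ranking $u_1,\dots,u_d$.

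- **Phase 1 (Push).** Raise each $u_j$ to level $\max\{X_{u_j},h_j\}$.
- **Phase 2 (Waterfill).** Send the rest of the unit continuously to the lowest neighbors.

**Intuition behind the algorithm.** Think of $\ell$ as the inverse of a penalty function: flow at level $\ell(q)$ costs $q$ in lost future matches. If $u_j$ is the partner of $v$, no later vertex needs it. Its penalty should therefore be discounted by $1-p_j$, and at price $q$ it should be filled to $\ell(q_j)$.

A price that depended on the ranking could be correlated with the errors of the advice. Equation (2) avoids this by budgeting for the ranking that gives the highest targets to the emptiest vertices.

### 3.1 Primal-dual analysis

**Construction of dual variables.** For $y\le1$, let
$$
F(y):=\sup_{q>0}\ \{1-D(q)-q(1-y)\}.
$$
The supremum may be restricted to $q\le1$. Hence $F$ is convex, nondecreasing and $1$-Lipschitz, with $F(1)=1$ and $F(0)=1-\rho(p)$. By convexity of $D$, the supremum is attained at $q$ whenever $\ell(q-)\le y\le\ell(q)$. In particular,
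$$
F(h_j)=1-D(q_j)-q_j(1-h_j)\qquad\text{for all }j.\tag{3}
$$

The *cost* of an arrival is the increase it causes in $\sum_uF(X_u)$. Let $\beta_v$ be the flow sent by $v$ minus its cost, and let $\alpha_u:=F(X_u)-F(0)$ at the final level of $u$. These variables are nonnegative and sum to $\mathsf{ALG}$.

Fix an arrival at which a price $q$ is computed, and let
$$
c(y):=F(y)-\big[1-D(q)-q(1-y)\big]\ \ge0 .
$$
By (3), $c(h_j)=0$ for $j>k$.

**Lemma 7.** *For every ranking, Phase 1 uses at most one unit of flow, and the cost of the arrival is at most $q+\sum_{j=1}^kc(h_j)$.*

*Proof.* Let $z_j:=\max\{y_j,h_j\}$, and let $r_j:=\max\{X_{u_j},h_j\}$ be the levels after Phase 1. Fix a threshold $\tau$. Suppose that $a$ of $h_1,\dots,h_d$ and $b$ of $y_1,\dots,y_d$ exceed $\tau$. The first set of indices is a prefix and the second is a suffix, so exactly $\min\{d,a+b\}$ of the $z_j$ exceed $\tau$. At most that many of the $r_j$ do.

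Thus the sorted vector $z$ dominates the sorted vector $r$ coordinatewise. By (2), Phase 1 uses at most one unit, and the remainder of the unit can be placed so that the final levels are a permutation of $z$.

Since $F$ is convex, waterfilling is the cheapest way to place that remainder. The cost is therefore at most
$$
\sum_{j\le d}\big(F(z_j)-F(y_j)\big)=q+\sum_{j\le d}\big(c(z_j)-c(y_j)\big).
$$
Each $z_j$ equals $y_j$ or $h_j$, so the $j$-th term of the last sum is at most $c(h_j)$. ∎

**Lemma 8.** $\displaystyle q+\sum_{j=1}^kc(h_j)=\sum_{j=1}^kp_jF(h_j)+\eta F(h_{k+1}).$

*Proof.* By (3), $(1-p_j)F(h_j)=(1-p_j)(1-D(q_j))-q(1-h_j)$. Hence
$$
p_jF(h_j)-c(h_j)=p_j+(1-p_j)D(q_j)-D(q).
$$
Also $\eta F(h_{k+1})=\eta\,(1-D(q)-qL(q))$, since either $\eta=0$ or $h_{k+1}=\ell(q)$. These $k+1$ expressions sum to
$$
1+\sum_{j\le k}(1-p_j)D(q_j)-(k+\eta)D(q)-\eta qL(q),
$$
which equals $q$ by (1). ∎

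*Proof of the algorithmic part of Theorem 1.* It suffices to show $\mathbb E[\alpha_u+\beta_v]\ge\rho(p)$ for each $(u,v)\in M$. Condition on the earlier rankings. If $v$ fills all its neighbors, then $\alpha_u=F(1)-F(0)=\rho(p)$.

Otherwise, the conditioning determines the targets. If $u$ has position $R$ in the ranking, its level becomes at least $h_R$. By Definition 5,
$$
\mathbb E[F(h_R)]\ge F(h_{k+1})+\sum_{j\le k}P_j\big(F(h_j)-F(h_{j+1})\big)=\sum_{j\le k}p_jF(h_j)+\eta F(h_{k+1}).\tag{4}
$$
By Lemmas 7 and 8, the right side bounds the cost of the arrival for every ranking. Since $v$ sends a full unit, $\mathbb E[\alpha_u+\beta_v]\ge1-F(0)=\rho(p)$. ∎

The algorithm tolerates a misestimated profile. Suppose the true accuracies are only $P_j-\delta$. Apply (4) with $\max\{h_j,0\}$ in place of $h_j$. The loss is at most $\delta(F(1)-F(0))$, so the ratio is at least $(1-\delta)\rho(p)$.

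### 3.2 Evaluating the ratio

**Classical cases.** For $k=0$ we have $Z_s=e^{-s}$. The minimum is at $q=1/e$ and equals $1-1/e$.

For $p_1=\dots=p_d=1/d$, the process spends expected time $1/d$ at each value $(1-1/d)^i$. The minimum is at $q=(1-1/d)^d$ and equals $\frac1d\sum_{i<d}(1-1/d)^i=1-(1-1/d)^d$.

**A single suggestion.** Let $k=1$ and $0<\eta<1$. The minimizer satisfies $L(q)=1$. With $s_n:=\big(\eta^{-1}\ln(\eta^n/q)\big)_+$, this condition and the ratio become the finite sums
$$
\sum_{n\ge0}\int_0^{s_n}e^{-s}\frac{s^n}{n!}\,ds=1,\qquad
\rho=\sum_{n\ge0}\int_0^{s_n}e^{-(1+\eta)s}\frac{(\eta s)^n}{n!}\,ds .
$$
Evaluating $q+D(q)$ at $q=\eta$ gives $\rho\le(1+\eta^{2+1/\eta})/(1+\eta)$.

Compare the greedy rule that takes the suggestion if it is free, and otherwise takes any free neighbor. If $M(v)$ is free when $v$ arrives, then $v$ is matched, and $M(v)$ stays free with probability at most $\eta$. Hence $\mathsf{OPT}-\mathbb E[\mathsf{ALG}]\le\eta\,\mathbb E[\mathsf{ALG}]$, and the ratio is at least $1/(1+\eta)$. For $\eta\le1/4$, this integral rule is therefore within $0.0002$ of the best fractional algorithm.

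**General profiles.**

**Lemma 9.** $\rho(p)\le(1-1/e)(1+S)$.

*Proof.* We use Lorden's inequality [Lor70]. It states that a random walk $W_n$ from $0$, with i.i.d. nonnegative steps of mean $m>0$ and second moment $m_2$, satisfies $\sum_{n\ge0}\Pr[W_n\le t]\le t/m+m_2/m^2$ for all $t\ge0$.

Let $Y_s:=\eta s+\sum_jp_jK_j(s)$, so that $Z_s\le e^{-Y_s}$. The steps of $(Y_{n\varepsilon})_{n\ge0}$ have mean $\varepsilon$ and second moment $\varepsilon S+\varepsilon^2$. Thus
$$
L(e^{-t})\le\varepsilon\sum_{n\ge0}\Pr[Y_{n\varepsilon}\le t]\le t+S+\varepsilon .
$$
Letting $\varepsilon\to0$ gives $\rho(p)\le\frac1e+\int_{1/e}^1(\ln\frac1q+S)\,dq=(1-1/e)(1+S)$. ∎

## 4 Vertex-weighted and integral matching with noisy advice

Let $\Gamma:=1-1/e$ and $\psi(x):=1-e^{x-1}$. Consider random levels in $[0,1]$ that start at $0$, never decrease, and satisfy $\mathbb E[\mathsf{ALG}]=\sum_uw_u\mathbb E[X_u]$ at the end. Write $X_u^{v-}$ and $X_u^v$ for the levels before and after $v$, and set
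$$
\phi_v:=\sum_uw_u\,\mathbb E\int_{X_u^{v-}}^{X_u^v}\psi(x)\,dx .
$$

**Lemma 10.** *Let $\gamma\in[0,1]$. If $w_u\mathbb E[\psi(X_u^v)]\le(1-\gamma)\phi_v+\varepsilon w_u$ for all $(u,v)\in M$, then*
$$
\mathbb E[\mathsf{ALG}]\ge(\Gamma-\varepsilon)\,\mathsf{OPT}+(\gamma/e)\,\mathbb E[\mathsf{ALG}].
$$

*Proof.* The identity $x=\int_0^x\psi+\Gamma-\psi(x)$ gives
$$
\mathbb E[\mathsf{ALG}]\ge\sum_v\phi_v+\sum_{(u,v)\in M}w_u\big(\Gamma-\mathbb E\psi(X_u^v)\big)\ge(\Gamma-\varepsilon)\mathsf{OPT}+\gamma\sum_v\phi_v .
$$
By concavity $\int_0^x\psi\ge x/e$, so $\sum_v\phi_v\ge\mathbb E[\mathsf{ALG}]/e$. ∎

### 4.1 Vertex weights

**Algorithm description.** We use the multiplicative boost of [MNS12], with one factor per position. At price $\beta\ge0$, raise the neighbor $u$ in position $j$ until $w_u\psi(X_u)\le(1-p_j/4)\beta$. Use the smallest price at which this takes at most one unit. By continuity, it takes exactly one unit if $\beta>0$.

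*Proof of Theorem 2.* The upper bound follows from Theorem 1 and Lemma 9. For the lower bound, fix $(u,v)\in M$ and condition on the earlier rankings.

Let $\beta_0$ be the price that would result if all $p_j$ were zero. For every ranking, $\beta_0\le\beta\le\frac43\beta_0$. If $u$ has position $R$, then $\mathbb E[p_R]\ge S$ as in (4). Therefore
$$
w_u\mathbb E[\psi(X_u^v)]\le\mathbb E[\beta]-\beta_0S/4\le(1-3S/16)\,\mathbb E[\beta].
$$

Now consider a neighbor of weight $w$ in position $j$ that receives flow. Along this flow $w\psi\ge(1-p_j/4)\beta$, and in particular $w\Gamma\ge\frac34\beta$. Since $w\psi$ decreases at rate at least $w/e$, the integral of $(\beta-w\psi)_+$ over this flow is at most
$$
\frac e{2w}\Big(\frac{p_j\beta}4\Big)^2\le\frac{e-1}{24}\,p_j^2\beta\le\frac{p_j^2\beta}{13}.
$$
Hence $\phi_v\ge(1-S/13)\,\mathbb E[\beta]$.

As $\frac3{16}\ge\frac1{13}+\frac1{10}$, Lemma 10 applies with $\gamma=S/10$ and $\varepsilon=0$. The ratio is at least $\Gamma(1+\frac S{10e})\ge\Gamma+\frac S{50}$. ∎

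### 4.2 Integral matching

**Algorithm description.** Let $\lambda:=p_1/100$. Each offline $u$ independently draws a uniform $\xi_u\in[0,1]$ and sets $b_u:=\psi(\xi_u)$. At an arrival, a neighbor $u$ has score $(1+\lambda)b_u$ if it is ranked first, and score $b_u$ otherwise. The arrival takes the free neighbor of highest score.

*Proof of Theorem 3.* The density of $b_u$ on $[0,\Gamma]$ lies in $[1,e]$. For fixed advice, we use two standard facts about Ranking [DJK13]. Both hold whenever each arrival picks its favorite free neighbor under a fixed order.

- Deleting an offline vertex can only shrink the free set at each time.
- The runs with and without $u$ agree until $u$ is matched.

So, given the other draws, $u$ is matched by a given time exactly when $\xi_u$ is below a threshold. We use these thresholds as the levels in Lemma 10. Then $\phi_v$ is the expected $b$-value of the vertex taken by $v$.

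Fix $(u,v)\in M$, the earlier advice, and the first-ranked neighbor $a$ of $v$. Let $\widehat B$ be the largest $b$-value of a free neighbor of $v$, and let $B$ be the same quantity in the run without $u$. Empty maxima are zero. Neither depends on $a$. Put $T:=\psi(X_u^{v-})$ and $T':=\psi(X_u^v)$. We always have $\widehat B\ge B$, and $\widehat B=b_u$ when $B<b_u<T$. Thus
$$
\mathbb E[\widehat B]\ge\mathbb E\big[B+\tfrac12(T-B)_+^2\big].\tag{5}
$$

Given the draws other than $\xi_a$, the boost changes the choice of $v$ only if $b_a$ is less than $\lambda\Gamma$ below its best competitor. So
$$
\phi_v\ge\mathbb E[\widehat B]-e(\lambda\Gamma)^2/2\ge\mathbb E[\widehat B]-\lambda^2.\tag{6}
$$

**Case 1. $a=u$.** Then $T'\le B/(1+\lambda)\le\widehat B/(1+\lambda)$.

**Case 2. $a\ne u$.** Fix all draws except $\xi_u$ and $\xi_a$. In the run without $u$, vertex $a$ is free at $v$ exactly when $b_a$ is below some value $T_a\le\Gamma$. If $a$ is not free, then $T'\le B$. If it is free, that run agrees so far with the run without both $u$ and $a$. In that event there are $T_0$ and $B_0$, independent of $b_a$, with
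$$
T=T_0,\qquad B=\max\{B_0,b_a\},\qquad T'=\min\{T_0,\max\{B_0,(1+\lambda)b_a\}\}.
$$
Let $\tau:=\min\{T_0,T_a\}$ and $y:=(\tau-B_0)_+$. The difference $T'-B$ can be positive only for $B_0/(1+\lambda)<b_a<\tau$, where it is at most $\lambda\tau$. Hence $\mathbb E[T'-B]\le e\lambda\tau(y+\lambda)$. On the other hand,
$$
\mathbb E\big[\tfrac12(T-B)_+^2\big]\ge\tfrac12\int_0^\tau(\tau-\max\{B_0,b\})_+^2\,db\ge\tau y^2/6 .
$$
By (5),
$$
\mathbb E[T'-\widehat B]\le\tau\big(e\lambda y-y^2/6+e\lambda^2\big)\le\Gamma\big(\tfrac32e^2+e\big)\lambda^2\le9\lambda^2 .
$$

Case 1 has probability at least $p_1$, independently of the draws. With $\gamma:=p_1\lambda/(1+\lambda)$, the two cases and (6) give $\mathbb E[T']\le(1-\gamma)\phi_v+10\lambda^2$. The output is a maximal matching, so $\mathsf{ALG}\ge\mathsf{OPT}/2$. By Lemma 10, the ratio is at least $\Gamma-10\lambda^2+\gamma/(2e)\ge\Gamma+p_1^2/1250$. ∎

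## 5 Upper bound on the competitive ratio

Fix $q_0\in(0,1)$. We show that no algorithm has ratio above $q_0+D(q_0)$. By continuity of $D$, this completes the proof of Theorem 1.

### 5.1 Reduction to complete profiles

Call a vector *complete* if its entries are rationals in $(0,1)$ that sum to one. We do not require it to be sorted, since neither Lemma 6 nor this section uses the order.

Given $p$ and a large integer $J$, choose strictly increasing rationals $P'_j\in[P_j,P_j+1/J]$ for $j\le k$. Take $P'_k=1$ if $\eta=0$. Otherwise take $P'_k<1$, and append $J$ equal entries of total mass $1-P'_k$. This defines a complete vector $p'$, and $p'$-accurate advice is also $p$-accurate.

As $J\to\infty$, the appended entries contribute a factor to $Z'_s$ that converges in probability to $e^{-\eta s}$. Hence $Z'_s\to Z_s$ in distribution. Since $Z_s'\le1$ and $\mathbb E(Z'_s-q_0)_+\le e^{-s}$, dominated convergence gives $D_{p'}(q_0)\to D_p(q_0)$.

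We may therefore assume that $p$ is complete. Then (1) reads
$$
kD(q)=1-q+\sum_{j=1}^k(1-p_j)D(q_j)\qquad(0<q\le1).\tag{7}
$$

### 5.2 Description of the adversary

**The graph.** The $n$ offline vertices are organized in a tree of labeled *pools*. The root contains all of them and has label $q_0$. A pool with label at least one is a leaf. A pool $B$ with label $q<1$ and size $km$ has children $B_1,\dots,B_k$, where $B_j$ has label $q_j$ and size $(1-p_j)m$. The tree is finite, and its shape does not depend on $n$. We let $n\to\infty$ along values for which every $m$ and every pool size is an integer.

Internal pools are processed one at a time, parents first. In the round of pool $B$, online vertices $v_1,\dots,v_m$ arrive, each adjacent to all of $B$. A fresh uniformly random permutation of $B$ decides what happens next. Its first $m$ entries are the partners $M(v_1),\dots,M(v_m)$, which never appear again. The other $(k-1)m$ entries are cut into consecutive blocks $B_1,\dots,B_k$.

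After all rounds, each vertex in a leaf receives one online vertex adjacent to it alone. The matching $M$ is perfect, so $\mathsf{OPT}=n$.

**The advice.** In the round of $B$, draw positions $R_1,\dots,R_m$ from the distribution $p$, independently of each other and of the graph. The ranking of $v_i$ is built as follows.

- Position $R_i$ holds $M(v_i)$.
- Each other position $j\le k$ holds the first vertex of $B_j$ not yet used in this round.
- If $B_j$ is used up, the *fallback* is the first unused vertex of $B_1\cup\dots\cup B_k$.
- Beyond position $k$, the remaining neighbors follow in a fixed order of their names.

Here "first" refers to the permutation, and "used" refers to the first $k$ positions. Earlier rankings do not depend on $R_i$, so the advice is $p$-accurate for every fixed choice of the permutations.

### 5.3 Analysis

Let $Q_u$ be the label of the current pool of $u$, updated at the end of each round. Set $Q_u:=0$ once $u$ has served as a partner. Define
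$$
\Psi:=\sum_uX_u+\sum_uQ_u(1-X_u).
$$
Initially $\Psi=nq_0$. After the last round $\Psi\ge\mathsf{ALG}$, because only vertices with $Q_u\ge1$ can receive more flow.

**Lemma 11.** *A round with label $q$ and $m$ arrivals increases $\mathbb E[\Psi]$ by at most $(1-q)m+o(m)$, for every algorithm.*

*Proof.* Let $f\le m$ be the flow sent in the round, and let primes denote values after it. Then
$$
\Psi'-\Psi=(1-q)f+\sum_{u\in B}(Q'_u-q)(1-X'_u).
$$

The first $k$ positions of the $m$ rankings form an $m\times k$ array that contains each vertex of $B$ once. For fixed $R=(R_1,\dots,R_m)$, the cells correspond to the indices of the permutation through a fixed bijection. The array is therefore uniformly random whatever $R$ is, and so it is independent of $R$. The algorithm sees only the past and this array. Thus the array and the levels $X'$ are jointly independent of $R$.

For the vertex $u$ in cell $(i,j)$, let $\widetilde Q_u:=q_j\mathbf 1[R_i\ne j]$. Given the array and $X'$, its mean is $(1-p_j)q_j=q$. Hence
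$$
\mathbb E\sum_{u\in B}(\widetilde Q_u-q)(1-X'_u)=0 .
$$

Finally, $Q'_u=\widetilde Q_u$ unless the cell used the fallback. For every $\varepsilon>0$, the law of large numbers shows that, with probability $1-o(1)$, no fallback occurs in the first $(1-\varepsilon)m$ rows. Labels are bounded, so the fallback cells contribute $o(m)$ in expectation. ∎

*Proof of the upper bound in Theorem 1.* Consider a pool of size $N$ and label $q$. We claim that the main terms in Lemma 11, summed over its subtree, equal $N\cdot D(q)$. For a leaf both sides are zero. For an internal pool with $N=km$, induction and (7) give
$$
(1-q)m+\sum_j(1-p_j)m\,D(q_j)=km\,D(q).
$$
Therefore $\mathbb E[\mathsf{ALG}]\le n\,(q_0+D(q_0))+o(n)$. By averaging, the same bound holds for some fixed choice of the permutations. The graph is then deterministic, and the only randomness in the advice is the independent positions. ∎

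## 6 Adversarially placed errors

In this section the advice is an integral matching $A$, revealed online as in [CJS25], with $w(A\cap M)\ge p\cdot\mathsf{OPT}$. We prove Theorem 4. The case $p=1$ is trivial.

**Upper bound.** Take $n$ offline vertices of unit weight, and let $r:=\lceil pn\rceil$. Each of the first $n-r$ arrivals is adjacent to all remaining vertices and carries no advice. After each of them, a uniformly random remaining vertex becomes its partner and is removed. Each of the $r$ survivors then receives one online vertex adjacent to it alone, with correct advice.

When $i$ vertices remain, each survives with probability $r/i$. Survivors contribute at most $r$ in total, so
$$
\mathbb E[\mathsf{ALG}]\le r+\sum_{i=r+1}^n(1-r/i)=n(1+p\ln p)+o(n).
$$
For $p<1/e$, use the instance for $1/e$.

**Algorithm.** We give a short proof of the edgewise form of the tradeoff in [LMP26]. Fix $\theta\in[0,1)$ and let $\sigma:=e^{\theta-1}>\theta$. Each $u$ has a counter $y_u$, initially $\sigma$.

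When $v$ arrives, put $\theta_u:=\theta$ if $(u,v)\in A$, and $\theta_u:=0$ otherwise. At price $\beta\ge0$, let $a_u:=1-\beta/w_u$. A neighbor $u$ demands $1-(y_u-\theta_u)/a_u$ units if $a_u>y_u-\theta_u$, and nothing otherwise. Demands are continuous and nonincreasing in $\beta$. Serve them at the smallest price $\beta_v$ at which they total at most one, and set $y_u\leftarrow\max\{y_u,a_u+\theta_u\}$ for each neighbor.

Each counter grows by $a_u$ times the flow received, and $v$ sends a full unit if $\beta_v>0$. So the variables $\alpha_u:=w_u(y_u-\sigma)$ and $\beta_v$ sum to $\mathsf{ALG}$. The update also ensures $\alpha_u+\beta_v\ge w_u(1-\sigma+\theta_u)$ on every edge. Hence $\mathsf{ALG}\ge(1-e^{\theta-1}+\theta p)\,\mathsf{OPT}$, and $\theta:=\max\{0,1+\ln p\}$ gives the claimed ratio.

It remains to check the capacities. An unadvised step that raises a counter from $y$ to $z\le1$ uses $1-y/z\le\ln(z/y)$ units, and $\ln(1/\sigma)=1-\theta$. There is at most one advised step. If it raises the counter from $y\le1$ to $z\le1+\theta$, it uses $(z-y)/(z-\theta)$ units. It therefore suffices to show
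$$
\frac{z-y}{z-\theta}\le\theta+\ln\frac{\min\{z,1\}}y .
$$
If $z\ge1$, the left side is at most $1-y+\theta$, which suffices. If $z<1$, then
$$
\frac{z-y}{z-\theta}-\frac{z-y}z=\theta\cdot\frac{z-y}{z(z-\theta)}\le\theta,
$$
because $z(1+\theta-z)\le(\frac{1+\theta}2)^2\le e^{\theta-1}\le y$. ∎

## 7 Conclusion and Open Problems

We determined the optimal ratio of unweighted online fractional matching as a function of the top-$j$ accuracies of a predictor. Random errors leave some advantage at every positive accuracy, while adversarially placed errors remove it at accuracy $1/e$.

Several questions remain. For vertex weights, and for integral matching with a single suggestion, we obtained the order of the gain but not its exact value. Our algorithms need an estimate of the accuracy. It would be interesting to characterize the curves achievable without one, a problem closely tied to the robustness-consistency gap in [CJS25]. Finally, the experiments of [CJS25] perturb a predicted graph rather than individual suggestions, and we have not analyzed that noise model.
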